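# On the Length of Rank-One Decompositions under Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a real $r\times r$ matrix is a sum of terms $yy^{\mathrm T}$, where each $y$ satisfies $m$ given homogeneous quadratic inequalities, not necessarily convex. Sturm and Zhang showed that $r$ such terms suffice if $m=1$. In general, Carathéodory's theorem allows $N=r(r+1)/2$ terms. For $r\ge21$ we prove that the worst case is exactly $N-1$ if $m=3$, and exactly $N$ if $m\ge4$. For $m=2$ we prove that $\frac38r^2+2r+3$ terms always suffice. Thus Carathéodory's bound becomes asymptotically sharp at precisely three constraints. It follows that, in dimension at least 21, an intersection of five ellipsoids can require as many terms as any convex domain.

**Keywords:** Matrix Decomposition, Carathéodory Number, Quadratic Functions, Biquadratic Forms.

**AMS subject classification:** 90C20, 90C22, 52A35, 14P25.

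## 1 Introduction

Convex reformulations of quadratic problems replace a vector $y$ by the matrix $yy^{\mathrm T}$. To return to the original problem, one splits a matrix into feasible rank-one terms. These terms are the optimal solutions of a non-convex program, or the worst case scenarios of a robust design. It is therefore natural to ask how many of them are needed.

For a tuple $G=(G_1,\dots,G_m)$ of real symmetric $r\times r$ matrices, let
$$S(G)=\{y\in\Re^r\mid y^{\mathrm T}G_jy\ge0,\ j=1,\dots,m\},\qquad K(G)=\operatorname{cone}\{yy^{\mathrm T}\mid y\in S(G)\}.$$
The *length* of $X\in K(G)$ is the least $k$ such that $X=\sum_{i=1}^ky_iy_i^{\mathrm T}$ with $y_i\in S(G)$. Let $\ell_m(r)$ be the largest length over all $G$ and $X$. By Carathéodory's theorem, $\ell_m(r)\le N:=r(r+1)/2$.

The results of Sturm and Zhang [16] rest on decompositions that are far shorter than this. Their Proposition 3 gives $\ell_1(r)=r$. Their Proposition 5 uses at most one term more than the rank, for a concave quadratic inequality combined with a linear one. In this paper we determine how far such savings can extend. For $r\ge21$ we show that
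$$\ell_2(r)\le\tfrac38r^2+2r+3,\qquad \ell_3(r)=N-1,\qquad \ell_m(r)=N\quad(m\ge4).$$
With two constraints, asymptotically at least a quarter of the terms can always be saved. With three, only one term can be saved in the worst case, and with four, none.

Earlier extensions of [16] concern decompositions with as many terms as the rank. Huang and Zhang [12] handle two constraints over the complex numbers. Over the reals, Ai and Zhang [1] control a second constraint on all but two of the terms. Long decompositions are known to be necessary in settings where the number of constraints or the degree is larger. For the nonnegative orthant, Bomze, Schachinger and Ullrich [4] proved that the maximal cp-rank is asymptotic to $r^2/2$; see also Lavi [14]. For moments of higher degree, see di Dio and Kummer [7]. We know of no earlier determination of $\ell_m(r)$ for a fixed $m\ge3$ and large $r$.

As in [4] and in di Dio and Schmüdgen [8], we relate length to the zeros of nonnegative forms. Our upper bounds also use a theorem of Degtyarev, Itenberg and Kharlamov [6] on intersections of three real quadrics.

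Section 2 collects the tools. Section 3 constructs biquadratic forms with many independent zeros, and Section 4 describes a quadratic map whose values are never positive definite. Section 5 combines the two and contains the main results. The treatment of two constraints in Section 5.3 depends only on Section 2. Section 6 lists what remains open.

**Notation.** We write $\mathcal S^{r\times r}$ for the real symmetric matrices, with $X\bullet Y=\operatorname{tr}XY$. The adjugate of $A$ is $\operatorname{adj}A$, and $e_i$ is a coordinate vector. Zeros of homogeneous equations are counted projectively. A minimum is *nondegenerate* if its Hessian in local coordinates is positive definite.

## 2 Preliminaries

We use standard facts on semialgebraic sets (choice, stratification, dimension and Sard's theorem [3]), and the following three results.

- *The Fenchel–Bunt theorem* [10]. If $T\subset\Re^d$ has at most $d$ connected components, then each point of $\operatorname{conv}T$ is a convex combination of $d$ points of $T$.
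- *Calabi's theorem* [5]. If two real quadratic forms in at least three variables have no common nontrivial real zero, then some linear combination of them is positive definite.
- *The component bound* [6, Theorem 1.1.1]. Consider three real quadrics in $\Re\mathbb P^{r-1}$, $r\ge5$, that are *regular*, i.e. have independent gradients at every common complex zero. Their real intersection has at most $\frac32k(k-1)+2$ components, where $k=\lceil r/2\rceil$. In particular, it has at most
$$\beta(r):=\tfrac38r^2+2 \tag{1}$$
components.

By Bertini's theorem, adding a generic quadric to a regular system gives a regular system.

The first lemma is the usual source of lower bounds; cf. [8, Theorem 18].

**Lemma 1** *Let $f$ be a quadratic form, possibly zero, that is nonnegative on $S(G)$ and has finitely many zeros $y_i$ there. If the $y_iy_i^{\mathrm T}$ span a space of dimension $d$, then some $X\in\operatorname{cone}\{y_iy_i^{\mathrm T}\}$ has length at least $d$.*

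**Proof.** Every $X$ in this cone is orthogonal to $f$, so its decompositions use only multiples of the $y_i$. The matrices of length less than $d$ therefore lie in finitely many subspaces of dimension less than $d$. These cannot cover the cone. **Q.E.D.**

For upper bounds, it is enough to consider generic data.

**Lemma 2** *Suppose that $X$ has length at most $k$ whenever $X\in K(G)$, $G_j\bullet X>0$ for all $j$, and $(G,X)$ lies outside a given nowhere dense set. Then $\ell_m(r)\le k$.*

**Proof.** Let $0\ne X\in K(G)$. Replacing $G_j$ by $G_j+\epsilon I$ makes the terms of a decomposition strictly feasible. Near one of them, choose $N$ strictly feasible vectors $z_i$ with independent $z_iz_i^{\mathrm T}$, and add a small multiple of $\sum z_iz_i^{\mathrm T}$ to $X$. Every pair near the resulting one satisfies the first two hypotheses. Hence $(G,X)$ is a limit of pairs of length at most $k$. The vectors in their decompositions are bounded, since $\sum\|y_i\|^2$ is the trace, and we pass to a convergent subsequence. **Q.E.D.**

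## 3 Biquadratic Forms with Many Zeros

Let $\mathcal V\subset\mathcal S^{3\times3}$ be the four-dimensional space of matrices with equal diagonal entries, and let $E$ be the all-ones matrix. For $\kappa\in\Re^3$ put $s(\kappa)=\kappa_1+\kappa_2+\kappa_3$, so that $\kappa^{\mathrm T}E\kappa=s^2$. Let $\Lambda$ be the projective line $s=0$.

Call $\kappa$ *proper* if $\kappa_1\kappa_2\kappa_3\ne0$. For proper $\kappa$, the solutions $V\in\mathcal V$ of $V\kappa=0$ are the multiples of the matrix $C(\kappa)$ with unit diagonal and
$$C(\kappa)_{ij}=\frac{\kappa_k^2-\kappa_i^2-\kappa_j^2}{2\kappa_i\kappa_j},\qquad\{i,j,k\}=\{1,2,3\}. \tag{2}$$
Note that $C(\kappa)=E$ on $\Lambda$.

We also need the vector of cubics
$$\phi(\kappa)=\big(\kappa_1\kappa_2\kappa_3,\ \kappa_2\kappa_3(\kappa_3-\kappa_2),\ \kappa_3\kappa_1(\kappa_1-\kappa_3),\ \kappa_1\kappa_2(\kappa_2-\kappa_1)\big).$$
Its entries are a basis of the space $\mathcal U$ of cubic forms vanishing on the six-point set $P=\{e_i\}\cup\{e_i+e_j\mid i<j\}$. A quadratic form is determined by its values on $P$, and these values are arbitrary. Since $s\neq0$ on $P$, no nonzero element of $\mathcal U$ is divisible by $s$. Hence restriction to $\Lambda$ identifies $\mathcal U$ with the space of all binary cubics.

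To a homogeneous quadratic map $\Gamma:\Re^\nu\to\mathcal V$ we associate the symmetric matrix $A(\kappa)$ given by
$$w^{\mathrm T}A(\kappa)w=\kappa^{\mathrm T}\Gamma(w)\kappa. \tag{3}$$
The matrices that arise are those with entries in $\mathcal P=\operatorname{span}\{\|\kappa\|^2,\kappa_1\kappa_2,\kappa_2\kappa_3,\kappa_3\kappa_1\}$. Every quadratic form on $\Lambda$ extends to an element of $\mathcal P$.

We call $\Gamma$ *admissible* if:

- **(A1)** The form (3) is nonnegative and has finitely many zeros $(\kappa^\alpha,w^\alpha)$ in $\Re\mathbb P^2\times\Re\mathbb P^{\nu-1}$. Each is a nondegenerate minimum, and each $\kappa^\alpha$ is proper.
- **(A2)** The matrices $w^\alpha(w^\alpha)^{\mathrm T}$ form a basis of $\mathcal S^{\nu\times\nu}$.
- **(A3)** The form $\det A$ has $2\nu$ distinct complex roots on $\Lambda$.

Under (A1), finiteness forces $\Gamma(w^\alpha)$ to have rank two. It is a positive multiple of $C(\kappa^\alpha)$, and $E$ has rank one, so $\kappa^\alpha\notin\Lambda$. Thus
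$$\text{(A1)}\ \Longrightarrow\ A(\kappa)\succ0\text{ at every real point of }\Lambda. \tag{4}$$

A *relation* of $\Gamma$ is a vector $q\in\mathcal U^\nu$ with $q(\kappa^\alpha)^{\mathrm T}w^\alpha=0$ for all $\alpha$. There is no nonzero relation exactly when the matrices $\phi(\kappa^\alpha)(w^\alpha)^{\mathrm T}$ span $\Re^{4\times\nu}$. The goal of this section is an admissible map with no nonzero relation.

### 3.1 Sums of squares

Let $M_1,M_2,M_3$ be real $(\nu+1)\times\nu$ *isometries*, i.e. $M_i^{\mathrm T}M_i=I$, and put $M(\kappa)=\sum\kappa_iM_i$. The Gram matrix $\Gamma(w)$ of $M_1w,M_2w,M_3w$ lies in $\mathcal V$, and $A=M^{\mathrm T}M$. For a generic pencil of this size, the system $M(\kappa)w=0$ has $\nu(\nu+1)/2$ complex solutions [15, 11]. We need isometries for which all of them are real.

Define $n(\kappa)$ by $n(\kappa)^{\mathrm T}x=\det[M(\kappa),x]$. Suppose that $M$ is injective at every complex point of $\Lambda$, and let $\rho$ be a vector of forms of degree $d\geq1$ on $\Lambda$. Then
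$$n^{\mathrm T}\rho=0\ \Longrightarrow\ \rho=M\xi\ \text{ for a vector $\xi$ of forms of degree }d-1. \tag{5}$$
Indeed, the pointwise solution $\xi$ is unique, homogeneous and holomorphic on $\mathbb C^2\setminus\{0\}$, hence polynomial.

**Lemma 3** *For every $\nu\ge3$ there is a nonempty open set of triples of isometries with the following properties. All complex solutions of $M(\kappa)w=0$ are real and simple, $\Gamma$ is admissible, and its relations form a space of dimension at most 6.*

**Proof.** We prove the first two properties by induction from the empty case $\nu=0$, together with
$$\dim\operatorname{span}\{\phi(\kappa^\alpha)(w^\alpha)^{\mathrm T}\}\ge\sum_{j=1}^\nu\min(j,4). \tag{6}$$
For $\nu\ge3$ the right hand side is $4\nu-6$. Simple real solutions are nondegenerate minima of $\|M(\kappa)w\|^2$. They persist under small real perturbations, and no others appear, by compactness. So all the properties are open.

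Given $M$, the induction hypothesis and (4) show that (5) applies. The map $b\mapsto n^{\mathrm T}b$, on vectors of linear forms on $\Lambda$, thus has rank $2(\nu+1)-\nu=\nu+2$. It is therefore onto the binary forms of degree $\nu+1$. Choose $b(\kappa)=\sum\kappa_ib_i$ so that $\sigma=n^{\mathrm T}b$ has $\nu+1$ distinct real proper roots $\tau^a$ on $\Lambda$, and put
$$\widetilde M(\kappa)=\begin{bmatrix}M(\kappa)&b(\kappa)\\0&s(\kappa)\end{bmatrix}.$$

The solutions for $\widetilde M$ are the old pairs $(\kappa^\alpha,(w^\alpha,0))$ and the eigenpairs $(\tau^a,(v^a,1))$ of the square pencil $[M,b]$ on $\Lambda$. The former are simple because $s(\kappa^\alpha)\ne0$. The latter are simple because $\sigma$ has simple roots.

The eigenvectors $(v^a,1)$ belong to distinct eigenvalues and so form a basis. This gives (A2). The vectors $\phi(\tau^a)$ span a space of dimension $\min(\nu+1,4)$, which gives (6).

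It remains to restore the isometry condition. Let
$$M_i^\epsilon=\exp\left(\epsilon\begin{bmatrix}0&b_i\\-b_i^{\mathrm T}&0\end{bmatrix}\right)\begin{bmatrix}M_i&0\\0&1\end{bmatrix}
=\begin{bmatrix}M_i+O(\epsilon^2)&\epsilon b_i+O(\epsilon^3)\\O(\epsilon)&1+O(\epsilon^2)\end{bmatrix}.$$
These are isometries. Multiplying the last row by $\epsilon$ and the last column by $1/\epsilon$ gives a pencil that tends to $\widetilde M$. Such scalings do not affect the properties just established, so these hold for $M^\epsilon$ when $\epsilon>0$ is small.

On $\Lambda$, one maximal minor of $M^\epsilon$ is $\epsilon\sigma+O(\epsilon^2)$ and the others are $O(\epsilon^2)$. Hence $\epsilon^{-2}\det((M^\epsilon)^{\mathrm T}M^\epsilon)\to\sigma^2$. This determinant has no real root by (4), so it has one conjugate pair of roots near each $\tau^a$. This is (A3). **Q.E.D.**

### 3.2 A bordering procedure

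The next construction adds a variable to any admissible map, whether or not it comes from a sum of squares. The sign choices in it are of the kind familiar from symmetric determinantal representations [9] and from low-rank factorizations of matrix polynomials [2].

**Procedure 1**

**Input:** *An admissible map on $\Re^\nu$, $\nu\ge3$. Representatives $t^1,\dots,t^{2\nu}$ of the roots of $\det A$ on $\Lambda$, and vectors $k^i$ with $\operatorname{adj}A(t^i)=-k^i(k^i)^{\mathrm T}$, both chosen in conjugate pairs.*

**Output:** *An admissible map on $\Re^{\nu+1}$.*

**Step 0** *Choose a real form $\sigma$ of degree $\nu+1$ on $\Lambda$ with distinct real proper roots $\tau^0,\dots,\tau^\nu$.*

**Step 1** *Find a vector $b$ of real quadratic forms on $\Lambda$ with $(k^i)^{\mathrm T}b(t^i)=\sigma(t^i)$ for all $i$. Let $c=(\sigma^2+b^{\mathrm T}\operatorname{adj}(A)\,b)/\det A$. Extend $c$ and the entries of $b$ to elements of $\mathcal P$.*

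**Step 2** *With $D_\epsilon=\operatorname{diag}(1,\dots,1,\epsilon)$, return*
$$A_{\epsilon,Z}=D_\epsilon\left(\begin{bmatrix}A&b\\b^{\mathrm T}&c\end{bmatrix}+\|\kappa\|^2Z\right)D_\epsilon+s^2e_{\nu+1}e_{\nu+1}^{\mathrm T}$$
*for a small $\epsilon>0$ and the symmetric matrix $Z=Z(\epsilon)$ constructed below.*

Since the roots are simple, $\operatorname{adj}A(t^i)$ has rank one. Thus the $k^i$ exist, and there is a free sign for each conjugate pair.

**Lemma 4** *Procedure 1 can be carried out and returns an admissible map. This map has no nonzero relation, provided that the input satisfies the following condition:*

$(\ast)$ *If $q$ is a relation and $q(t^i)^{\mathrm T}k^i=\pi(t^i)$ for all $i$, where $\pi$ is a real form of degree $\nu+2$ on $\Lambda$, then $q=0$.*

**Proof.** *Step 1 is feasible.* If $(k^i)^{\mathrm T}b(t^i)=0$ for all $i$, then $\operatorname{adj}(A)b$ has degree $2\nu$ and is divisible by $\det A$. So $b=Ax$ for a constant vector $x$. The interpolation map therefore has real rank $3\nu-\nu=2\nu$, and is onto the conjugate-symmetric data. The numerator of $c$ vanishes at every $t^i$, so $c$ is a quadratic form.

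*The new vectors.* Let $\hat w^a=(-A^{-1}b,\,1)$, evaluated at $\tau^a$. Suppose that $(q,q_0)$ is a vector of real forms of degree $d$ on $\Lambda$, orthogonal to $\hat w^a$ at $\tau^a$ for every $a$. Then
$$q_0\det A-q^{\mathrm T}\operatorname{adj}(A)b=\sigma\pi$$
for a real form $\pi$ of degree $\nu+d-1$. Since $t^i$ is not real, $\sigma(t^i)\neq0$, and evaluation at $t^i$ gives
$$q(t^i)^{\mathrm T}k^i=\pi(t^i). \tag{7}$$

Take $d=0$. Then $q^{\mathrm T}\operatorname{adj}(A)q+\pi^2$ has degree $2\nu-2$ and $2\nu$ roots, so it is zero. By (4), $q=0$, and then $q_0=0$. Hence the $\hat w^a$ form a basis of $\Re^{\nu+1}$. Together with (A2), this shows that
$$\text{the matrices $xx^{\mathrm T}$, for $x=(w^\alpha,0)$ and $x=\hat w^a$, form a basis of }\mathcal S^{(\nu+1)\times(\nu+1)}. \tag{8}$$

*The choice of $Z$.* The zeros of the biquadratic form of $A_{0,0}$ are the points $(\kappa^\alpha,(w^\alpha,0))$ and the set $\Lambda\times\{e_{\nu+1}\}$. The former are nondegenerate minima, since $s(\kappa^\alpha)\ne0$. They continue to local minima with smooth values $m_\alpha(\epsilon,Z)$. The derivative of $m_\alpha$ in $Z$ at $(0,0)$ is a positive multiple of $(w^\alpha,0)(w^\alpha,0)^{\mathrm T}$.

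Near $\Lambda$, write $\kappa=t+\frac s3(1,1,1)$ with $t\in\Lambda$ a unit vector. In a fixed thin band $|s|\le\eta$, the leading $\nu\times\nu$ block of $A_{\epsilon,Z}$ is positive definite. Its Schur complement is
$$s^2+\epsilon^2\Phi_Z(t,s),\qquad\text{with $\Phi$ smooth and }\ \Phi_0(t,0)=\sigma(t)^2/\det A(t).$$
For small $\epsilon$ this is strongly convex in $s$, with minimizer $s=O(\epsilon^2)$. The minimum is $\epsilon^2\Psi(t,\epsilon,Z)$, where $\Psi$ is smooth and $\Psi(t,0,Z)=\Phi_Z(t,0)$.

Now $\Psi(\cdot,0,0)$ is positive except for nondegenerate zeros at the $\tau^a$. These continue to local minima with smooth values $m'_a(\epsilon,Z)$. The derivative of $m'_a$ in $Z$ at $(0,0)$ is a positive multiple of $\hat w^a(\hat w^a)^{\mathrm T}$.

By (8) and the implicit function theorem, there is $Z(\epsilon)\to0$ for which all $m_\alpha$ and $m'_a$ vanish. Away from the band and the old zeros, the form stays positive by compactness. This proves (A1).

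*The remaining properties.* Apply $D_\epsilon$ to the $w$-parts of the zeros and rescale them. As $\epsilon\to0$, the zeros then tend to $(\kappa^\alpha,(w^\alpha,0))$ and $(\tau^a,\hat w^a)$. Thus (8) gives (A2). On $\Lambda$ we have $\epsilon^{-2}\det A_{\epsilon,Z(\epsilon)}\to\sigma^2$, which gives (A3) as in Lemma 3.

Finally, spanning is an open condition, so it suffices to exclude a nonzero relation $(q,q_0)\in\mathcal U^{\nu+1}$ among the limit points. Its part $q$ is a relation of the input and satisfies (7) with $d=3$. So $q=0$ by $(\ast)$. Then $q_0$ vanishes at $\nu+1\ge4$ points of $\Lambda$, and $q_0=0$. **Q.E.D.**

### 3.3 Removing the six relations

**Lemma 5** *For $\nu=16$, the isometries of Lemma 3 and the signs of the $k^i$ can be chosen so that $(\ast)$ holds.*

**Proof.** Put $n_i=n(e_i)$, a unit vector spanning $\ker M_i^{\mathrm T}$. Consider the linear system
$$(M_i^{\mathrm T}M_j-M_j^{\mathrm T}M_i)(\xi_i-\xi_j)+2\gamma_iM_j^{\mathrm T}n_i+2\gamma_jM_i^{\mathrm T}n_j=0,\qquad(i,j)=(1,2),(2,3),(3,1), \tag{9}$$
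in the unknowns $\xi_i\in\Re^{16}$ and $\gamma_i\in\Re$. We claim that, for a dense set of triples, its only solutions have $\gamma=0$ and $\xi_1=\xi_2=\xi_3$. This is a maximal rank condition on a connected real analytic manifold, so one example suffices.

Index the rows by $\mathbb Z_{17}$ and the columns by $\mathbb Z_{17}\setminus\{0\}$. Let $M_ie_x=e_{x+h_i}$ with $h=(0,1,3)$. After changing the signs of the $\gamma_i$, we may take $n_i=e_{h_i}$. For $d=h_j-h_i$, put
$$v_a=e_{ad}\quad(1\le a\le16),\qquad v_0=v_{17}=0,\qquad \chi_d=\sum_a(-1)^av_a.$$
The skew matrix in (9) sends $v_a$ to $v_{a+1}-v_{a-1}$, and is invertible because 16 is even. Also $M_j^{\mathrm T}n_i=v_{16}$ and $M_i^{\mathrm T}n_j=v_1$. Hence (9) reads
$$\xi_i-\xi_j=(\gamma_j-\gamma_i)\mathbf 1+(\gamma_i+\gamma_j)\chi_d .$$
Adding the three equations and using $\chi_{-3}=-\chi_3$, we get
$$(\gamma_1+\gamma_2)\chi_1+(\gamma_2+\gamma_3)\chi_2-(\gamma_3+\gamma_1)\chi_3=0.$$
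In the coordinates $x=1,2,5$, the vectors $\chi_1,\chi_2,\chi_3$ are $(-1,1,-1)$, $(-1,-1,-1)$ and $(1,1,-1)$. These are independent, so $\gamma=0$ and the $\xi_i$ are equal. This proves the claim. Fix a triple that satisfies both the claim and Lemma 3.

Let $\mathcal R$ be the space of vectors $\rho$ of 17 real quadratic forms with $M(p)^{\mathrm T}\rho(p)=0$ for all $p\in P$. The points of $P$ are not proper, so each $M(p)$ is injective and $\dim\mathcal R=6$. For $\rho\in\mathcal R$, the vector $M^{\mathrm T}\rho$ is a relation. Let $\pi_\rho$ be the restriction of $n^{\mathrm T}\rho$ to $\Lambda$, a form of degree 18.

We show that $\pi_\rho=0$ implies $\rho=0$. By (5), we can write $\rho=M\sum\kappa_i\xi_i+s\sum\kappa_i\eta_i$. Also $\rho(e_i)=\gamma_in_i$ for some scalars $\gamma_i$. Then $\eta_i=\gamma_in_i-M_i\xi_i$, and so
$$\rho(e_i+e_j)=(M_j-M_i)(\xi_i-\xi_j)+2\gamma_in_i+2\gamma_jn_j .$$
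Multiplying by $(M_i+M_j)^{\mathrm T}$ yields (9). Hence $\rho$ vanishes on $P$, and $\rho=0$.

Next, the formula for the orthogonal projection onto the range of $M$ gives the polynomial identity
$$M\operatorname{adj}(A)M^{\mathrm T}=(\det A)I-nn^{\mathrm T}.$$
We may therefore choose the signs so that $M(t^i)k^i=n(t^i)$. Then
$$(M^{\mathrm T}\rho)(t^i)^{\mathrm T}k^i=\pi_\rho(t^i),\qquad i=1,\dots,32. \tag{10}$$
A nonzero $\pi_\rho$ cannot vanish at all 32 points, so $\rho\mapsto M^{\mathrm T}\rho$ is injective. By Lemma 3, its image is the whole space of relations.

Since $\dim\mathcal R=6$, there is a set $T$ of at most six conjugate pairs of roots on which no nonzero $\pi_\rho$ vanishes identically. Reverse the sign of $k^i$ on $T$. Suppose that $q=M^{\mathrm T}\rho$ and $\pi$ are as in $(\ast)$. By (10), $\pi=\pi_\rho$ at the 20 or more roots outside $T$, hence identically. On $T$ we have $\pi=-\pi_\rho$. So $\pi_\rho$ vanishes on $T$, and $q=0$. **Q.E.D.**

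**Proposition 1** *For every $\nu\ge17$ there is an admissible map $\Gamma:\Re^\nu\to\mathcal V$ with no nonzero relation.*

**Proof.** Lemmas 4 and 5 give the case $\nu=17$. From then on $(\ast)$ holds trivially, and we repeat Procedure 1. **Q.E.D.**

## 4 A Quadratic Map without Definite Values

We want quadratic constraints that force $\Gamma(w)$ to be singular. For $u=(u_0,u_1,u_2,u_3)$, let $U(u)\in\mathcal V$ have diagonal $u_0^2$ and
$$U(u)_{ij}=\tfrac12(u_0+u_i)(u_0-u_j)-u_0^2,\qquad(i,j)=(1,2),(2,3),(3,1).$$
This is a degenerate form of the classical map given by the quadrics through six points, which is branched over a Kummer surface [13]. Put
$$J(u)=u_0^2(u_1+u_2+u_3)+u_1u_2u_3,\qquad \bar u(\kappa)=\phi(\kappa)/(\kappa_1\kappa_2\kappa_3).$$

**Lemma 6** *The map $U$ has the following properties.*

1. *$\det U(u)=-J(u)^2/4$.*
2. *$U(\bar u(\kappa))=C(\kappa)$ for proper $\kappa$.*
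3. *Let $\kappa$ be proper, with $C(\kappa)\succeq0$ of rank two. Then $U(u)=C(\kappa)$ only for $u=\pm\bar u(\kappa)$. Near $\bar u(\kappa)$, the map $(U,J)$ is a local diffeomorphism onto the hypersurface $\det V+\zeta^2/4=0$ in $\mathcal V\times\Re$. Its inverse extends to a smooth map $\Theta(V,\zeta)$ on a neighborhood of $(C(\kappa),0)$.*
4. *$U(u)=0$ exactly on the $u_1$-, $u_2$- and $u_3$-axes. If $U(u)$ is a positive multiple of $E$, then $u$ is a multiple of $\phi(\kappa)$ for some $\kappa\in\Lambda$.*

**Proof.** Take $u_0=1$ and $a_i=(1+u_i)/2$. For cyclic $(i,j,k)$, let $x_k=(1+U_{ij})/2=a_i(1-a_j)$. The products $p=\prod a_i$ and $p'=\prod(1-a_i)$ satisfy
$$pp'=x_1x_2x_3,\qquad p+p'=1-x_1-x_2-x_3,\qquad p-p'=J/4.$$
Hence $\det U=16x_1x_2x_3-4(1-x_1-x_2-x_3)^2=-J^2/4$. Part 1 follows by homogeneity, and Part 2 is a substitution.

For Part 3, note that $a_1(1-x_1)=x_3+p$, and cyclically. Since $p$ is determined by $U$ and $J$, these formulas and homogeneity express $u$ as a smooth function $\Theta(U,J)$ wherever $u_0>0$ and all $x_k\ne1$. The latter holds at $C(\kappa)$, since otherwise its kernel would contain some $e_i-e_j$. This gives uniqueness, and shows that $(U,J)$ is an immersion. The hypersurface is smooth of dimension four at $(C(\kappa),0)$, because $\operatorname{adj}C(\kappa)\bullet I>0$.

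In Part 4, $U(u)=0$ means $u_0=0$ and $u_iu_j=0$ for $i\ne j$. If $u_0=1$ and $U(u)=E$, then all $x_k=1$. So $a_2\notin\{0,1\}$, and $a_2$ determines $a_1$ and $a_3$. The points $\bar u(\kappa)$, $\kappa\in\Lambda$, have $a_2=-\kappa_3/\kappa_2$ and thus exhaust these solutions. **Q.E.D.**

## 5 Lengths of Decompositions

### 5.1 Four or more constraints

**Proposition 2** *For $r\ge21$ there are quadratic forms $g_1,\dots,g_4$ on $\Re^r$ with the following properties. The system $g_j(y)\ge0$, $j=1,\dots,4$, has finitely many projective solutions, and their matrices $yy^{\mathrm T}$ span $\mathcal S^{r\times r}$. At each solution at most one $g_j$ is positive, and $g_4$ is positive at exactly one solution.*

**Proof.** Take $\Gamma$ from Proposition 1 with $\nu=r-4$, and scale its zeros so that $\Gamma(w^\alpha)=C(\kappa^\alpha)$. Near $\kappa=(1,1,1)$, the matrix $C(\kappa)$ is positive semidefinite of rank two. The functions $1,C_{12},C_{23},C_{31}$ are linearly independent by (2). So we can choose four points $\omega^j$ near $(1,1,1)$, different from all $\kappa^\alpha$, such that the matrices $C_j=C(\omega^j)$ form a basis of $\mathcal V$.

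Write $y=(u,w)$. For a small quadratic form $H(y)=H_1(u)+H_2(w)$, define the $g_j$ by
$$U(u)=\Gamma(w)+\sum_{j=1}^4g_j(y)C_j+H(y)E. \tag{11}$$

*The case $H=0$.* If $g(y)\ge0$, then all terms on the right of (11) are positive semidefinite. By Lemma 6 their sum is singular, so they have a common kernel vector. It follows that the solutions are

- (a) the points $(\bar u(\kappa^\alpha),\pm w^\alpha)$, where $g=0$;
- (b) the four points $(\bar u(\omega^j),0)$, where $g=e_j$;
- (c) the three axes of Lemma 6, with $w=0$ and $g=0$.

For small $H$, all solutions lie near these, by compactness. We shall choose $H$ so as to keep the points (a) and (b), and to split each point (c) in two.

*Points of types (a) and (b).* Let $y^*$ be such a point, with kernel vector $\kappa^*$. In type (a), normalize $w$ to lie in an affine chart through its value at $y^*$. In type (b), normalize $g_j=1$. Denote the remaining $g_i$ by $g'$, and treat $w$, $g'$ and $\zeta$ as independent variables. The equations
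$$V=\Gamma(w)+\sum g_iC_i+\theta E,\qquad\theta=H(\Theta(V,\zeta),w)$$
determine $\theta$ and $V$ smoothly, with $\theta=0$ when $H=0$. By Lemma 6, the solutions near $y^*$ correspond to the solutions of
$$\Delta(w,\zeta,g',H):=\det V+\zeta^2/4=0,\qquad g'\ge0.$$

At $H=0$ and $g'=0$, the function $\Delta$ has a nondegenerate minimum in $(w,\zeta)$, of value zero. In type (a), this follows from (A1), because $\det\Gamma(w)$ is a smooth positive multiple of $\min_{\|\kappa\|=1}\kappa^{\mathrm T}\Gamma(w)\kappa$. In type (b), it follows from $A(\omega^j)\succ0$. The derivatives of $\Delta$ in $g'$ are positive, being positive multiples of $(\kappa^*)^{\mathrm T}C_i\kappa^*$.

Let $m_{y^*}(H)$ be the continued minimum value at $g'=0$. If $m_{y^*}(H)=0$, there is thus exactly one solution near $y^*$, and it has $g'=0$. Since $(\kappa^*)^{\mathrm T}E\kappa^*>0$, the derivative of $m_{y^*}$ at zero is a positive multiple of $H\mapsto H(y^*)$.

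The system is invariant under $w\mapsto-w$. So one condition serves each pair in (a), and the solutions near (b) keep $w=0$.

*The choice of $H$.* The seven matrices $uu^{\mathrm T}$ from (b) and (c) are independent. Indeed, $U$, viewed as a linear map on $\mathcal S^{4\times4}$, sends the first four to the $C_j$ and annihilates the three independent matrices from (c). Together with (A2), this shows that the values of $H$ at (b), at (c) and at one point of each pair (a) can be prescribed freely.

Let $H^0$ vanish at (a) and (b) and be positive at (c). The implicit function theorem gives a curve $H=\delta H^0+O(\delta^2)$ on which all $m_{y^*}$ vanish. Take $\delta>0$ small.

*Points of type (c).* On fixed neighborhoods of these points we now have $H(y)>0$. At a solution there, the common kernel vector in (11) must lie on $\Lambda$. Hence $g=0$, and $w=0$ by (4). By Lemma 6, $u$ is a multiple of $\phi(\kappa)$, where $\kappa\in\Lambda$ satisfies
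$$(\kappa_1\kappa_2\kappa_3)^2=H_1(\phi(\kappa)). \tag{12}$$
Conversely, each root of (12) gives a solution. At the three double roots of the left hand side, $\phi$ spans the three axes, so the right hand side is small and positive. The sextic (12) therefore has six distinct real roots. Their matrices $uu^{\mathrm T}$ are independent, since the quadratic forms in $\phi$ restrict to all binary sextics.

*Spanning.* We now have ten solutions with $w=0$. The map $U-H_1E$ annihilates these six and sends the other four to the $C_j$. So their matrices $uu^{\mathrm T}$ form a basis of $\mathcal S^{4\times4}$.

Let $f_1(u)+u^{\mathrm T}Bw+f_2(w)$ be a quadratic form vanishing at all solutions. The ten points give $f_1=0$. The pairs $(u,\pm w)$ near (a) give $u^{\mathrm T}Bw=0$ and $f_2(w)=0$ separately. For small $\delta$, the absence of relations gives $B=0$, and (A2) gives $f_2=0$. **Q.E.D.**

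**Theorem 1** *If $r\ge21$ and $m\ge4$, then $\ell_m(r)=r(r+1)/2$.*

**Proof.** Apply Lemma 1 with $f=0$ to the constraints of Proposition 2, repeating one of them if $m>4$. **Q.E.D.**

### 5.2 Three constraints

**Theorem 2** *If $r\ge21$, then $\ell_3(r)=r(r+1)/2-1$.*

**Proof.** Impose the constraints $g_j-g_4\ge0$, $j=1,2,3$. The form $f=-g_4$ is nonnegative on their solutions, since otherwise all four $g_j$ would be positive. Its zeros are the points of Proposition 2, with one omitted. Lemma 1 gives $\ell_3(r)\ge N-1$.

For the converse, Lemma 2 lets us assume that $G$ and all its subsystems are regular. Then the system $y^{\mathrm T}G_jy=z_j^2$, $j=1,2,3$, in $r+3$ variables is regular. Its real projective solution set maps continuously onto
$$\{yy^{\mathrm T}\mid y\in S(G),\ \|y\|=1\}.$$
By (1), the latter set has at most $\beta(r+3)$ components, and $\beta(r+3)\le N-1$ for $r\ge17$. It lies in an affine space of dimension $N-1$, so the Fenchel–Bunt theorem applies. **Q.E.D.**

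These examples can be transferred to convex domains. In the notation of [16], a compact set $D\subset\Re^n$ has $\mathcal{FC}_+(D)^*=\operatorname{cone}\{yy^{\mathrm T}\mid y=(1,x),\ x\in D\}$. If $D$ is convex, then the Fenchel–Bunt theorem shows that $\binom{n+2}2-1$ terms suffice for every matrix in this cone.

**Corollary 1** *Let $n\ge21$. There is an intersection $D\subset\Re^n$ of five ellipsoids, with nonempty interior, such that some matrix in $\mathcal{FC}_+(D)^*$ needs $\binom{n+2}2-1$ terms. With four ellipsoids, some matrix needs at least $\binom{n+2}2-2$ terms.*

**Proof.** Take the example of Theorem 1 (with $m=4$) or of Theorem 2, for $r=n$. Choose coordinates in which the finitely many zeros of $f$ have the form $(1,x)$, $x\in\Re^{n-1}$, and choose $R$ larger than every such $\|x\|$. Add a variable $z$, and define $D$ by
$$q_0=R^2-\|x\|^2-z^2\ge0,\qquad \mu q_0+(1,x)^{\mathrm T}G_j(1,x)\ge0.$$
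For large $\mu$ these are ellipsoids with the origin in their interior.

Lift each zero to the two points $(1,x,\pm z)$ with $q_0=0$. The vectors $(1,x)$ span $\Re^n$, so this raises the dimension of the span of the rank-one matrices by at least $n$. For a matrix in their cone, the terms of any decomposition satisfy $q_0=0$, hence the original constraints, hence $f=0$. The argument of Lemma 1 gives the lower bounds $N+n$ and $N+n-1$. **Q.E.D.**

### 5.3 Two constraints

The bound (1) counts components, and a single component might carry many terms of a decomposition. We show that generically this does not happen, unless the rank drops.

Call $G=(G_1,G_2)$ *generic* if it is regular, both matrices are nonsingular, and $\det(\lambda\cdot G)$ is squarefree, where $\lambda\cdot G=\lambda_1G_1+\lambda_2G_2$. Let $F\in K(G)^*$, and let $Z$ be the set of zeros of $y^{\mathrm T}Fy$ in $S(G)$.

The active gradients at any $y\in Z$ are independent. So $y$ has a unique multiplier $\lambda(y)\ge0$, supported on its active constraints, with
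$$L(\lambda(y))\,y=0,\qquad\text{where } L(\lambda):=F-\lambda\cdot G.$$

Only finitely many multipliers occur. At most $2r$ of them have a zero coordinate. If both constraints are active at $y$, then $\operatorname{adj}L(\lambda(y))$ is a multiple of $yy^{\mathrm T}$, so $\lambda(y)$ is a singular point of the curve $\det L=0$. This curve has a squarefree leading form, hence finitely many singular points.

Call $F$ *exceptional* if two distinct points of $Z$ share a multiplier $\lambda$ for which $L(\lambda)\not\succeq0$.

**Lemma 7** *After excluding a semialgebraic set of $G$ of dimension less than $2N$, the following set has dimension at most $3N-2$:*
$$\{(G,X)\mid G\text{ generic},\ X\in K(G),\ F\bullet X=0\text{ for some exceptional }F\}.$$

**Proof.** Partition the exceptional pairs $(G,F)$ into finitely many smooth semialgebraic strata. We arrange that on each stratum

- the two zeros $y_1,y_2$ and their multiplier $\lambda$ are chosen smoothly, with constant active sets;
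- the dimension $v$ of $W=\operatorname{span}\{zz^{\mathrm T}\mid z\in Z\}$ is constant.

Exclude the critical values of the projections of the strata to $G$.

It suffices to show that each remaining stratum has dimension at most $3N-v-1$. Indeed, normalizing $F$ removes one dimension from the set of exceptional pairs with a given $v$, and choosing $X\in W$ adds at most $v$.

Let $(\dot G,\dot F)$ be tangent to a stratum, and let $z\in Z$. Along a curve with this tangent, move $z$ so that its active constraints stay active. Then $z^{\mathrm T}Fz$ has a minimum at the initial point, which gives
$$z^{\mathrm T}\dot Fz=z^{\mathrm T}(\lambda(z)\cdot\dot G)z\qquad\text{for all }z\in Z. \tag{13}$$
These equations have rank at least $v$. Suppose that the stratum has dimension at least $3N-v$. Then (13) describes its tangent space exactly.

For each multiplier $\mu$, let $W_\mu$ be the span of the $zz^{\mathrm T}$ with $\lambda(z)=\mu$. These spaces are independent. To see this, let $\sum_\mu X_\mu=0$ with $X_\mu\in W_\mu$. Every $\dot G$ occurs in a tangent vector, so (13) gives $\sum_\mu\mu_jX_\mu=0$ for $j=1,2$. By iteration, $\sum_\mu p(\mu)X_\mu=0$ for every polynomial $p$. Hence each $X_\mu=0$.

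We may thus choose $\dot G_1,\dot G_2$ orthogonal to all $W_\mu$ with $\mu\ne\lambda$, with the four numbers $y_i^{\mathrm T}\dot G_jy_i$ arbitrary. Together with $\dot F=\lambda\cdot\dot G$, this satisfies (13) and so is a tangent vector. Put $L=L(\lambda)$ and
$$\mathcal M_i=\{\mu\in\Re^2\mid\mu\text{ is supported on the active set of }y_i,\ (\mu\cdot G)y_i\in\operatorname{range}L\}.$$
Differentiating $Ly_i=0$ gives $L\dot y_i=(\dot\lambda\cdot G)y_i$, so $\dot\lambda\in\mathcal M_1\cap\mathcal M_2$. Differentiating the active constraints gives, for $\mu\in\mathcal M_i$,
$$y_i^{\mathrm T}(\mu\cdot\dot G)y_i=-2y_i^{\mathrm T}(\mu\cdot G)\dot y_i=-2y_i^{\mathrm T}(\mu\cdot G)L^+(\dot\lambda\cdot G)y_i,$$
where $L^+$ is the pseudoinverse. The left hand sides range over all of $\mathcal M_1^*\times\mathcal M_2^*$. The right hand sides depend linearly on $\dot\lambda\in\mathcal M_1\cap\mathcal M_2$. Comparing dimensions, we get $\mathcal M_1=\mathcal M_2=0$.

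However, the second order optimality condition says that $L$ is positive semidefinite on the tangent space $T$ of the active constraints at $y_1$. It is then positive semidefinite on $T+\ker L$. Since $L\not\succeq0$, this subspace is not all of $\Re^r$, so $T^\perp\cap\operatorname{range}L\ne0$. That is, $\mathcal M_1\ne0$, a contradiction. **Q.E.D.**

**Theorem 3** *For every $r$, we have $\ell_2(r)\le\frac38r^2+2r+3$.*

**Proof.** For $r\le4$ this follows from $\ell_2(r)\le N$. By induction, it suffices to prove for $r\ge5$ that
$$\ell_2(r)\le1+\max\{\ell_2(r-1),\ \beta(r)+2r\}. \tag{14}$$
By Lemma 2, we may assume that $G$ is generic, that it is not excluded in Lemma 7, and that $G_j\bullet X>0$ for $j=1,2$.

*Case 1: the two forms have no common real zero.* By Calabi's theorem, a nonzero $X\succeq0$ with $G_j\bullet X\ge0$ satisfies one of these inequalities strictly, say the second. By [16, Proposition 3], $X=\sum p_ip_i^{\mathrm T}$ with all $p_i^{\mathrm T}G_1p_i\ge0$. Some $p_i$ also has $p_i^{\mathrm T}G_2p_i>0$.

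Subtract the largest multiple of $p_ip_i^{\mathrm T}$ that preserves $X\succeq0$ and $G_j\bullet X\ge0$. Either the rank drops or a further inequality becomes tight, and tight inequalities stay tight. Repeating this, we finish with at most $r+2$ terms.

*Case 2: there is a common real zero $y_0$.* Choose $y_0$ semialgebraically in $G$, and let $t$ be maximal such that $X'=X-ty_0y_0^{\mathrm T}$ lies in the closed cone $K(G)$. There is a nonzero $F\in K(G)^*$ with $F\bullet X'=0$. By Lemma 7, the pairs $(G,X)$ for which $F$ can be exceptional form a set of dimension at most $3N-1$. We discard them by Lemma 2.

Suppose that $L(\lambda)\succeq0$ for some multiplier. Then
$$0=L(\lambda)\bullet X'+\sum_j\lambda_j\,G_j\bullet X',$$
and $G_j\bullet X'=G_j\bullet X>0$. So $\lambda=0$ and $F\succeq0$. All terms of $X'$ lie in $\ker F$, and $X'$ has length at most $\ell_2(r-1)$.

Otherwise, distinct points of $Z$ have distinct multipliers. Hence $Z$ is finite, $X'$ has length at most $|Z|$, and at most $2r$ points of $Z$ have an inactive constraint.

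The remaining points are isolated zeros of the nonnegative form $F$ on the manifold $y^{\mathrm T}G_1y=y^{\mathrm T}G_2y=0$, which has projective dimension $r-3$. Surround them by disjoint small balls in this manifold, and take a small generic $H\succ0$. The form $F-H$ is negative at the centers and positive on the boundaries of the balls. So the regular system $G_1,G_2,F-H$ has a component in each ball, and there are at most $\beta(r)$ balls. This proves (14). **Q.E.D.**

By [16, Lemma 3], Theorem 3 applies with $r=n+1$ to $\mathcal{FC}_+(D)^*$ whenever $D\subset\Re^n$ is a nonempty intersection of two ellipsoids. This covers the two-ellipsoid trust region problem discussed at the end of [16].

## 6 Conclusion

Together with [16], Theorems 1 and 2 determine $\ell_m(r)$ for all $r\ge21$ and all $m\ne2$. A decomposition procedure for three general quadratic constraints must be prepared to return $r(r+1)/2-1$ terms. For four constraints, Carathéodory's theorem cannot be improved at all. Theorem 3 shows that two constraints behave differently.

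We have not determined $\ell_2(r)$, nor the worst case for exactly three ellipsoids, and we have not tried to lower the threshold $r\ge21$. The constant $3/8$ enters only through (1), so an asymptotically better bound on the components of three real quadrics would improve Theorem 3 directly.
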